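\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vq}{\boldsymbol{q}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vm}{\boldsymbol{m}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\wo}{\vw^{\rm opt}}

\begin{document}
\title{A Short Convergence Proof for Federated Learning\\
with Compressed Private Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Federated learning (FL) trains a shared model on data that stays with its
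owners. Compressed private aggregation (CPA), due to Lang, Shlezinger,
D'Oliveira, and El Rouayheb, lets each user take part by sending one
privatized bit per block of weights. Their main theorem is an explicit
$\mathcal O(1/t)$ bound for smooth and strongly convex objectives, derived
from an error analysis of the aggregator and three results imported from the
theory of local stochastic gradient descent. In this work we give a short,
self-contained proof. It rests on two facts: the norm of a decoded message
does not depend on the data, and the gradient step of a uniformly random user
is a contraction that fixes the optimum on average. Under the same step-sizes,
the proof yields the original bound with a smaller constant, from which the
heterogeneity, gradient noise, and lattice moment terms are absent. It also
repairs the last step of the original argument, whose recursion is too weak to
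imply the stated bound.
\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{M}{uch} of the data used in machine learning is collected by
edge devices whose owners do not wish to disclose it. In \emph{federated
learning (FL)}~\cite{mcmahan}, the devices train locally and a server combines
their model updates. The updates are costly to transmit and may still reveal
the data. \emph{Compressed private aggregation (CPA)}, proposed by Lang
\emph{et al.}~\cite{cpa}, addresses both problems by combining lattice
quantization, random binary codewords, and randomized response~\cite{warner}.
Its main guarantee \cite[Thm.~4.2]{cpa} is that local stochastic gradient
descent (SGD) with this aggregator converges at the rate $\mathcal O(1/t)$,
with an explicit constant.

The proof in~\cite{cpa}, which is the only one we know of, follows the route
of Stich~\cite{stich}, Li \emph{et al.}~\cite{li}, and Shlezinger \emph{et
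al.}~\cite{uveqfed}. It splits the aggregation error into a quantization part
and a histogram part, shows that they are uncorrelated, and adds them to the
gradient noise of a virtual averaged sequence. It then imports a one-step
inequality involving a heterogeneity gap, a bound on the drift of the users,
and the solution of a recursion.

Various other analyses of local SGD are available.
The works~\cite{khaled,scaffold,qu,patel} obtain finer rates for uncompressed
FL, and the heterogeneity gap is already absent from the bound of~\cite{qu}.
Closest to our argument is the fixed-point view of Malinovsky \emph{et
al.}~\cite{malinovsky}, who treat deterministic local steps as contractions
whose average fixes the optimum. The bias and variance of stochastic local
rounds are studied in~\cite{wang,mangold}. These results concern other
step-size rules and do not include the aggregator of CPA. On the privacy side,
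estimation from random signs and one perturbed bit appears
in~\cite{bassily15,bassily20}, and controlling SGD through the norm of an
unbiased privatized gradient goes back at least to~\cite{duchi}.

\begin{table}[h]
\caption{Ingredients of the two proofs}
\label{tbl:compare}
\centering
\begin{tabular}{|l||l|l|}
\hline
 & \bfseries Proof in \cite{cpa}, with its imports & \bfseries This work\\
\hline\hline
Noise & three variances and their cross terms & one second moment\\
Local step & expansion in function values and heterogeneity gap
 & Jensen's inequality for a contraction\\
Factor per step & $1-\rho_c\eta_t$ & $(1-\rho_c\eta_t)^2$\\
Imported FL results & three & none\\
\hline
\end{tabular}
\end{table}

In this work we follow the \emph{expected model of a uniformly random user}
through a round. This vector carries no sampling noise, and its distance to
the optimum is controlled by Jensen's inequality. The noise is accounted for
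once, at the end of the round, through the norm of the decoded messages. The
individual tools are classical, and our contribution is this way of combining
them. Table~\ref{tbl:compare} compares the two arguments. We obtain the
following:
\begin{itemize}
\item {\bf A short proof:} the convergence theorem follows from one moment
computation, one contraction inequality, and a one-line induction. The whole
argument is in Subsections~\ref{subsec:distortion}--\ref{subsec:convergence}.
\item {\bf A stronger bound:} three terms of the original constant disappear,
and the coefficient of the local drift falls from $8$ to $1$.
\item {\bf Two repairs:} the recursion of~\cite{cpa} does not imply the stated
bound, whereas ours does. Also, \cite{cpa} describes the codewords in two
inequivalent ways and analyzes one of them. We establish the bound for both.
\end{itemize}

Section~\ref{sec:model} sets up the model and states the bound to be proved.
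Section~\ref{sec:analysis} contains the proofs, and
Section~\ref{sec:conclusions} concludes.

Notations: vectors are boldface and $\|\cdot\|$ is the Euclidean norm. We write
$\E_t$ for expectation given the history up to the broadcast of the global
model at time $t$, and $\Var_t(\vz)\triangleq\E_t\|\vz-\E_t\vz\|^2$. For any
$\vc$ determined by that history,
\begin{equation}\label{eq:bv}
\E_t\|\vz-\vc\|^2=\|\E_t\vz-\vc\|^2+\Var_t(\vz).
\end{equation}

\section{System Model and Preliminaries}\label{sec:model}
We recall local SGD, dithered quantization, and CPA in
Subsections~\ref{subsec:fl}--\ref{subsec:cpa}, and give the assumptions and
the target bound in Subsection~\ref{subsec:problem}.

\subsection{Federated Learning}\label{subsec:fl}
User $r\in\{1,\dots,K\}$ holds a fixed finite dataset. Its empirical risk
$F_r:\R^d\to\R$ is the average of the sample losses $F_r^j$. The goal is to
find the minimizer $\wo$ of $F\triangleq\frac1K\sum_rF_r$, starting from a
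given $\vw_0$.

A round begins at each time $t\in\{0,\tau,2\tau,\dots\}$, when the server
broadcasts $\vw_t$. Each user sets $\vx_t^r=\vw_t$ and computes
\begin{equation}\label{eq:sgd}
\vx_{s+1}^r=\vx_s^r-\eta_s\vg_s^r,\qquad
\vg_s^r\triangleq\nabla F_r^{j_s^r}(\vx_s^r),\qquad t\le s<t+\tau,
\end{equation}
where the sample indices $j_s^r$ are independent and uniform. The user's update
is $\vh^r\triangleq\vx_{t+\tau}^r-\vw_t$; the round is suppressed in this
notation. Federated averaging would output
$\vw^{\rm FA}_{t+\tau}\triangleq\vw_t+\frac1K\sum_r\vh^r$.

\subsection{Quantization Preliminaries}\label{subsec:quant}
Let $Q$ map a vector in $\R^L$ to its nearest point in a lattice with basic
cell $\mathcal P_0$. \emph{Dithered quantization} maps $\vh$ to $Q(\vh+\vz)$,
where $\vz$ is uniform on $\mathcal P_0$. Only finitely many lattice points are
kept, and the quantizer is \emph{not overloaded} if $Q(\vh+\vz)$ is almost
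surely one of them. In that case it is unbiased:
\begin{equation}\label{eq:dither}
\E[Q(\vh+\vz)\mid\vh]=\vh.
\end{equation}
This is standard~\cite{zamir}. The map $\vx\mapsto\vx-Q(\vx)$ is lattice
periodic, so its average over $\vh+\mathcal P_0$ equals its average over
$\mathcal P_0$, which is $\E\vz$.

\subsection{1-Bit CPA}\label{subsec:cpa}
Fix a lattice $\mathcal L$ with retained points $\vq^1,\dots,\vq^N$, and let
$\mathcal L_t=\zeta_t\mathcal L$ with $\zeta_t>0$. As in
\cite[Alg.~1]{cpa}, the update delivered at time $t+\tau$ is quantized with
$\mathcal L_{t+\tau}$.

{\bf Encoding:} The user cuts $\vh^r$ into $M=\lceil d/L\rceil$ blocks
$\vh_i^r$, padding with zeros if needed. Suppose that a block is quantized to
$\zeta_{t+\tau}\vq^\ell$. The user shares a random codeword
$\vv\in\{\pm1\}^N$ with the server and sends the bit $\theta v_\ell$, where
$\theta=1$ with probability $p>1/2$ and $\theta=-1$ otherwise. Dithers,
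codewords, and flips are drawn independently for each user, block, and round.

{\bf Decoding:} The server averages the vectors $\theta v_\ell\vv/(2p-1)$ over
the users, and adds to the model the sum of the lattice points weighted by this
histogram. Exchanging the two sums gives
\begin{equation}\label{eq:cpa}
\vw_{t+\tau}=\vw_t+\frac1K\sum_{r=1}^K\vy^r,\qquad
\vy_i^r\triangleq\theta v_\ell\cdot\frac{\zeta_{t+\tau}}{2p-1}
\sum_{l=1}^Nv_l\vq^l,
\end{equation}
where $\vy^r$ stacks the blocks $\vy_i^r$ and drops the padding.

We take the entries of $\vv$ to be independent uniform signs, so that the word
is balanced in expectation. This is the distribution used in the calculations
of~\cite[Sec.~4]{cpa}. The description of the encoder
in~\cite[Sec.~3.1]{cpa} instead asks for exactly balanced words, which we treat
in Subsection~\ref{subsec:balanced}.

\subsection{Problem Description}\label{subsec:problem}
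We number the assumptions as in~\cite{cpa}:
\begin{enumerate}[label={\em AS\arabic*},leftmargin=*]
\item\label{as:dq} The quantizer is dithered and is not overloaded.
\item\label{as:iid} Each user's samples are i.i.d.\ from a distribution that
may depend on the user.
\item\label{as:grad} The gradients in \eqref{eq:sgd} satisfy
$\E\|\vg_s^r\|^2\le\xi_r^2$.
\item\label{as:convex} There are $0<\rho_c\le\rho_s$ such that, for all
$r,\vx,\vy$,
\[
\tfrac{\rho_c}2\|\vy-\vx\|^2\le
F_r(\vy)-F_r(\vx)-(\vy-\vx)^T\nabla F_r(\vx)\le
\tfrac{\rho_s}2\|\vy-\vx\|^2.
\]
\end{enumerate}
We do not use \ref{as:iid}, and we use \ref{as:dq} only through
\eqref{eq:dither}. Absence of overloading is the condition under which
\cite[Sec.~2.2]{cpa} invokes the properties of dithering. It cannot be dropped,
since with small summable $\zeta_t$ the model could never reach $\wo$.
In~\cite{cpa}, the gradient bound is imposed on all of $\R^d$, which is
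incompatible with strong convexity~\cite{nguyen}. We assume it only along the
iterates, as in~\cite{li}. Moreover, the bound at time $t$ needs \ref{as:dq}
and \ref{as:grad} only up to that time. On a finite horizon the iterates take
finitely many values, so both can be met by taking the $\zeta_s$ and $\xi_r$
large enough.

The parameters of \cite[Thm.~4.2]{cpa} are
\begin{equation}\label{eq:params}
\varphi=\tau\max(1,4\rho_s/\rho_c),\qquad
\eta_t=\frac{\tau}{\rho_c(t+\varphi)},\qquad \zeta_t^2\le C\eta_t^2,
\end{equation}
for a fixed $C>0$. In particular, $\eta_t\le1/(4\rho_s)$. Write
\[
S\triangleq\sum_{l=1}^N\frac{\|\vq^l\|^2}{(2p-1)^2},\qquad
D\triangleq\frac{MCS}{K},\qquad
\xi^2\triangleq\frac1K\sum_{r=1}^K\xi_r^2 .
\]
Let $\bar\sigma_{\mathcal L}^2\ge0$ be the second moment of the lattice, and let
$\psi\triangleq F(\wo)-\frac1K\sum_r\min F_r\ge0$ be the heterogeneity gap. The
theorem asserts that every global model $\vw_t$ satisfies
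\begin{equation}\label{eq:target}
\E F(\vw_t)-F(\wo)\le\frac{\rho_s}{2(t+\varphi)}
\max\left(\frac{\rho_c^2+\tau^2b}{\tau\rho_c^2},\,
\varphi\|\vw_0-\wo\|^2\right),
\end{equation}
where
\begin{equation}\label{eq:b}
b\triangleq D+\frac{MC\bar\sigma_{\mathcal L}^2}{K}+\frac{\xi^2}{K}
+8(\tau-1)^2\xi^2+6\rho_s\psi .
\end{equation}

\section{Performance Analysis}\label{sec:analysis}
We bound the variance of a round in Subsection~\ref{subsec:distortion} and prove
\eqref{eq:target} in Subsection~\ref{subsec:convergence}.
Subsection~\ref{subsec:discussion} discusses the proof, and
Subsection~\ref{subsec:balanced} extends the bound to exactly balanced words.

\subsection{Weights Distortion}\label{subsec:distortion}
The data enters $\vy_i^r$ in \eqref{eq:cpa} only through the sign $v_\ell$, so
it has no effect on $\|\vy_i^r\|$. A single second moment therefore bounds the
noise of sampling, dithering, coding, and flipping together.

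\begin{theorem}\label{thm:distortion}
Under \ref{as:dq}, we have $\E_t\vw_{t+\tau}=\E_t\vw^{\rm FA}_{t+\tau}$ and
$\Var_t(\vw_{t+\tau})\le\zeta_{t+\tau}^2MS/K$.
\end{theorem}
\begin{IEEEproof}
We have $\E\theta=2p-1$, $|\theta v_\ell|=1$, and $\E[v_lv_{l'}]=0$ for
$l\ne l'$. Averaging over $\theta$ and $\vv$, with everything else fixed, gives
\begin{equation}\label{eq:moments}
\E_{\theta,\vv}\,\vy_i^r=\zeta_{t+\tau}\vq^\ell,\qquad
\E_{\theta,\vv}\|\vy_i^r\|^2=\zeta_{t+\tau}^2S .
\end{equation}
By \eqref{eq:dither}, $\E_t\vy^r=\E_t\vh^r$, which is the first claim. Given the
history, the $\vy^r$ are independent, because each depends only on its own
user's randomness. Hence
$\Var_t(\vw_{t+\tau})\le K^{-2}\sum_r\E_t\|\vy^r\|^2\le\zeta_{t+\tau}^2MS/K$.
\end{IEEEproof}
\smallskip

Conditioning also on the updates $\{\vh^r\}$, the same proof gives
$\E\|\vw_{t+\tau}-\vw^{\rm FA}_{t+\tau}\|^2\le\zeta_{t+\tau}^2MS/K$. This is the
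distortion bound \cite[Thm.~4.1]{cpa} without its lattice moment term.

\subsection{Federated Learning Convergence}\label{subsec:convergence}
\begin{theorem}\label{thm:main}
Assume \ref{as:dq}, \ref{as:grad}, \ref{as:convex}, and \eqref{eq:params}, and
set $b_0\triangleq D+(\tau-1)^2\xi^2$. Then every global model satisfies
\begin{equation}\label{eq:main}
\E\|\vw_t-\wo\|^2\le\frac1{t+\varphi}
\max\left(\frac{\tau b_0}{\rho_c^2},\,\varphi\|\vw_0-\wo\|^2\right).
\end{equation}
In particular, \eqref{eq:target} holds.
\end{theorem}
\begin{IEEEproof}
We use the following textbook property of a gradient step (see,
e.g.,~\cite{polyak}).

\begin{lemma}\label{lem:contract}
If $f$ satisfies the inequalities of \ref{as:convex} and
$0\le\eta\le1/\rho_s$, then $\vx\mapsto\vx-\eta\nabla f(\vx)$ is
$(1-\rho_c\eta)$-Lipschitz.
\end{lemma}
\begin{IEEEproof}
If $f$ is $C^2$, the Jacobian $\boldsymbol I-\eta\nabla^2f$ is symmetric with
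eigenvalues in $[0,1-\rho_c\eta]$. For general $f$, apply this to its
mollifications. They satisfy the same inequalities, and their gradients
converge pointwise to $\nabla f$.
\end{IEEEproof}

\subsubsection*{Recursive Bound on the Mean Model}
Consider the round that begins at time $t$. For the analysis only, draw a user
$u$ uniformly and independently of everything else, and let
$\vm_s\triangleq\E_t\vx_s^u$, where the expectation includes $u$. Then
$\vm_t=\vw_t$, and $\vm_{t+\tau}=\E_t\vw_{t+\tau}$ by
Theorem~\ref{thm:distortion}.

Fix $t\le s<t+\tau$ and put $T_u(\vx)\triangleq\vx-\eta_s\nabla F_u(\vx)$. The
stochastic gradients are unbiased, so $\vm_{s+1}=\E_tT_u(\vx_s^u)$. Since
$\nabla F(\wo)=\boldsymbol0$, we also have $\wo=\E_tT_u(\wo)$. Jensen's
inequality, Lemma~\ref{lem:contract}, and \eqref{eq:bv} give
\begin{align}
\|\vm_{s+1}-\wo\|^2
&\le\E_t\|T_u(\vx_s^u)-T_u(\wo)\|^2\notag\\
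&\le(1-\rho_c\eta_s)^2\big(\|\vm_s-\wo\|^2+\Var_t(\vx_s^u)\big).
\label{eq:key}
\end{align}
The vector $\vx_s^u-\vw_t$ is a sum of at most $\tau-1$ steps, each with second
moment at most $\xi^2\eta_t^2$ by \ref{as:grad}. Thus, by \eqref{eq:bv} and the
triangle inequality,
\begin{equation}\label{eq:drift}
\E\Var_t(\vx_s^u)\le\E\|\vx_s^u-\vw_t\|^2\le(\tau-1)^2\xi^2\eta_t^2 .
\end{equation}

In every round, define $\delta_s\triangleq\E\|\vm_s-\wo\|^2$ for
$t\le s<t+\tau$, so that $\delta_t=\E\|\vw_t-\wo\|^2$ at its start. At its end,
\eqref{eq:bv} and Theorem~\ref{thm:distortion} give
$\delta_{t+\tau}\le\E\|\vm_{t+\tau}-\wo\|^2+D\eta_{t+\tau}^2$. Combining this
with \eqref{eq:key} and \eqref{eq:drift}, we get for all $t\le s<t+\tau$
\begin{equation}\label{eq:rec}
\delta_{s+1}\le(1-\rho_c\eta_s)^2\big(\delta_s+(\tau-1)^2\xi^2\eta_t^2\big)
+D\eta_{s+1}^2 .
\end{equation}

\subsubsection*{Convergence Bound}
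Since $s+1-\tau\le t\le s$, the step-sizes satisfy
\begin{equation}\label{eq:steps}
0\le1-\rho_c\eta_s\le1-\rho_c\eta_{s+1}
=\frac{s+1-\tau+\varphi}{s+1+\varphi}
\le\frac{\eta_{s+1}}{\eta_t}\le\frac{\eta_{s+1}}{\eta_s}.
\end{equation}
Hence $(1-\rho_c\eta_s)^2\eta_s\le(1-\rho_c\eta_{s+1})\eta_{s+1}$ and
$(1-\rho_c\eta_s)\eta_t\le\eta_{s+1}$. Let
$A\triangleq\max(b_0/\rho_c,\delta_0/\eta_0)$. Then $\delta_0\le A\eta_0$, and
if $\delta_s\le A\eta_s$, then \eqref{eq:rec} gives
\[
\delta_{s+1}\le(1-\rho_c\eta_{s+1})A\eta_{s+1}+b_0\eta_{s+1}^2
\le A\eta_{s+1}.
\]
So $\delta_s\le A\eta_s$ for all $s$, which proves \eqref{eq:main}. Finally,
\eqref{eq:target} follows from $b_0\le b$ and
$F(\vw)-F(\wo)\le\frac{\rho_s}2\|\vw-\wo\|^2$.
\end{IEEEproof}

\subsection{Discussion}\label{subsec:discussion}
The heterogeneity gap does not appear because \eqref{eq:key} never refers to the
minimizers of the individual $F_r$. Heterogeneity still affects the bound
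through $\xi^2$ when $\tau>1$. We do not claim that this drift term is sharp;
for uncompressed FL it can be made of lower order in $t$~\cite{qu}.

The square in \eqref{eq:rec} matters. The proof in~\cite{cpa} ends with the
recursion $\delta_{t+1}\le(1-\rho_c\eta_t)\delta_t+b\eta_t^2$. For $\tau=1$,
equality in that recursion reads
\[
(t+\varphi)\delta_{t+1}=(t+\varphi-1)\delta_t+\frac{b}{\rho_c^2(t+\varphi)},
\]
so that $\delta_t$ has order $(\log t)/t$. That recursion therefore does not
imply \eqref{eq:target}. Theorem~\ref{thm:main} shows that the stated bound is
nevertheless correct.

The decoder of~\cite{cpa} does not subtract the dither $\vz$, but the proof also
covers one that does. Nearest-point maps are monotone, so
$\vz^T(Q(\vh+\vz)-Q(\vh))\ge0$. Together with $\E\vz=\boldsymbol0$ and
\eqref{eq:moments}, this gives $\E_t[\vz^T\vy_i^r]\ge0$, and hence
$\E_t\|\vy_i^r-\vz\|^2\le\zeta_{t+\tau}^2S+\E\|\vz\|^2$. With
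$\bar\sigma_{\mathcal L}^2$ read as the distortion variance of the unscaled
lattice, $b_0$ then grows by the term $MC\bar\sigma_{\mathcal L}^2/K$ that is
already present in \eqref{eq:b}.

\subsection{Exactly Balanced Codewords}\label{subsec:balanced}
Now let $N$ be even and let $\vv$ be uniform over the words with $N/2$ entries
of each sign. Then $\E[v_lv_{l'}]=-1/(N-1)$ for $l\ne l'$. The histogram
estimate is biased, so the analysis in~\cite{cpa} does not apply. The quantizers
of~\cite{cpa} are symmetric about the origin, and thus
$\sum_l\vq^l=\boldsymbol0$. For any such set of points, both right-hand sides
in \eqref{eq:moments} are multiplied by
$\alpha\triangleq N/(N-1)\in(1,2]$. If the server divides by $\alpha$, then
Theorems~\ref{thm:distortion} and~\ref{thm:main} hold with the same proofs. The
original bound holds even if it does not.

\begin{proposition}\label{pro:balanced}
Under the assumptions of Theorem~\ref{thm:main}, with exactly balanced
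codewords and $\sum_l\vq^l=\boldsymbol0$, the unmodified update \eqref{eq:cpa}
satisfies \eqref{eq:target}.
\end{proposition}
\begin{IEEEproof}
Let $\delta_t\triangleq\E\|\vw_t-\wo\|^2$ and
$A\triangleq\max(b/\rho_c,\delta_0/\eta_0)$. Put $\eta\triangleq\eta_{t+\tau}$
and $a\triangleq\rho_c\eta$, so that $\eta=(1-a)\eta_t$. As before, it suffices
to show that $\delta_t\le A\eta_t$ implies $\delta_{t+\tau}\le A\eta$. The proof
of Theorem~\ref{thm:distortion} now gives
\begin{equation}\label{eq:gain}
\delta_{t+\tau}\le\E\|\vw_t-\wo+\alpha\E_t\vh^u\|^2+\alpha D\eta^2 .
\end{equation}

If $\tau=1$, then $\E_t\vh^u=-\eta_t\nabla F(\vw_t)$. Apply
Lemma~\ref{lem:contract} to $F$ with step $\alpha\eta_t$. Since
$(1-\alpha\rho_c\eta_t)^2\le(1-\alpha a)(1-a)$, we get
$\delta_{t+1}\le(1-\alpha a)A\eta+\alpha D\eta^2\le A\eta$.

If $\tau\ge2$ and $8(\tau-1)^2a\ge1$, then strong convexity and \ref{as:grad} at
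time $t+\tau$ give
$\rho_c^2\delta_{t+\tau}\le\E\|\nabla F(\vw_{t+\tau})\|^2\le\xi^2\le ab
\le\rho_c^2A\eta$.

In the remaining case $a<1/8$, so $\eta_t\le\frac87\eta$. Also,
$c\triangleq\alpha\tau\in[2,2\tau]$ satisfies $ca\le1$. Subtracting two
instances of \ref{as:convex} gives the familiar three-point inequality
(cf.~\cite{scaffold})
\[
(\vw_t-\wo)^T\nabla F_u(\vx_s^u)\ge
F_u(\vw_t)-F_u(\wo)-\tfrac{\rho_s}2\|\vx_s^u-\vw_t\|^2 .
\]
By \eqref{eq:drift}, the right-hand side has expectation at least
$\frac{\rho_c}2\delta_t-\frac{\rho_s}2(\tau-1)^2\xi^2\eta_t^2$. Expand the
square in \eqref{eq:gain}, using
$\E_t\vh^u=-\sum_{s=t}^{t+\tau-1}\eta_s\E_t\nabla F_u(\vx_s^u)$,
$\E\|\vh^u\|^2\le\tau^2\xi^2\eta_t^2$, and $\eta\le\eta_s\le1/(4\rho_s)$. This
yields
\[
\delta_{t+\tau}\le(1-ca)\delta_t+
\Big(\alpha D+\tfrac{64}{49}\big(\tfrac c4(\tau-1)^2+c^2\big)\xi^2\Big)\eta^2 .
\]
We have $\alpha\le c-1$, $c\le2(c-1)$, and
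$\frac{c^2}{c-1}\le\frac{4\tau^2}{2\tau-1}\le\frac{16}3(\tau-1)^2$. As
$\frac{64}{49}(\frac12+\frac{16}3)<8$, the coefficient of $\eta^2$ is at most
$(c-1)b$. Since $1-ca\le(1-(c-1)a)(1-a)$, we conclude that
$\delta_{t+\tau}\le(1-(c-1)a)A\eta+(c-1)b\eta^2\le A\eta$.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}
We gave a short proof of the convergence theorem for CPA. The variance of a
round is bounded by the data-independent second moment of the decoded messages,
and its mean is controlled by Jensen's inequality applied to the gradient step
of a random user. These two facts give the bound of Lang \emph{et al.}\ for
every number of local steps, with the original step-sizes and a smaller
constant.

\end{document}
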